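# Universality for intersections of two decomposable context-specific models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a log-linear model on binary variables that has an integer design matrix and contains the independence model. We prove that every such model arises from the intersection of two decomposable context-specific models by conditioning on one context. The correspondence is bijective up to the main effects of the added variables, and it preserves total positivity in both directions. It follows that every pointed rational polyhedral cone is a face of the cone of submodular functions modulo modular functions. A second construction, which uses arbitrary saturated statements, realizes a cone of encoding size $N$ on $\log_2N+O(\log\log N)$ variables. This is optimal up to the error term. We also show that, after localization and up to a torus factor, sums of two ideals of decomposable context-specific models realize every ideal generated by differences of monomials.

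## 1. Introduction

A conditional independence statement about a discrete random vector is *saturated* when it mentions every variable. For positive distributions, the Hammersley–Clifford theorem shows that any family of such statements defines an undirected graphical model [Lau96]. In particular, an intersection of decomposable graphical models is again graphical.

A context-specific independence (CSI) statement is required to hold only when certain variables take prescribed values [BFGK96]. Among the CStree models of Duarte and Solus [DS], Alexandr, Duarte and Vill [ADV] singled out the balanced ones and named them *decomposable CSmodels*. They proved that the prime ideal of such a model is generated by the binomials of its saturated CSI statements. They also described the model by finitely many perfect DAGs, each attached to a context.

This raises the question of what replaces the Hammersley–Clifford theorem for an arbitrary collection of perfect context DAGs, or for an intersection of decomposable CSmodels. Such models are log-linear, and they need not be hierarchical [NPKC]. Our first theorem shows that two decomposable CSmodels already impose arbitrary rational linear constraints on the interactions.

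Recall that $P$ is *totally positive* (MTP$_2$) if $P(x\wedge y)P(x\vee y)\ge P(x)P(y)$ for all outcomes $x,y$. All models in this paper consist of strictly positive distributions.

**Theorem 1.1** (Universality). *Let $\mathcal M$ be a log-linear model on $k$ binary variables that has an integer design matrix and contains all positive product distributions. There are $p\ge k$ and two balanced CStrees $\mathcal T_1,\mathcal T_2$ on $p$ binary variables, each with its own variable order, such that*
$$P\longmapsto\Big(P(\,\cdot\mid X_{k+1}=\dots=X_p=0),\ \big(P(\mathbf e_v)/P(\mathbf 0)\big)_{v>k}\Big)$$
*is a bijection $\mathcal M(\mathcal T_1)\cap\mathcal M(\mathcal T_2)\to\mathcal M\times\mathbb R_{>0}^{p-k}$. A distribution in the intersection is totally positive if and only if its image in $\mathcal M$ is.*

One tree does not suffice (Remark 3.5).

The assertion about total positivity has consequences outside statistics. The function $-\log P$ is submodular exactly when $P$ is totally positive. As Lauritzen, Uhler and Zwiernik observed, its tight inequalities are CSI statements [LUZ21]. The totally positive parts of saturated CSI models are therefore the faces of the *submodular cone* $\mathcal S_p$, which consists of the submodular functions on $2^{[p]}$ modulo the modular ones.

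**Theorem 1.2.** *Let $M$ be an integer matrix of size $N\ge4$ (Section 2.4), and let $C=\{t\ge0:Mt=0\}$.*

1. *For some $p$, the cone $C$ is unimodularly isomorphic to a face of $\mathcal S_p$ that is the totally positive part of an intersection of two decomposable CSmodels.*
2. *The cone $C$ is unimodularly isomorphic to a face of $\mathcal S_p$ with $p\le\log_2N+O(\log\log N)$. Some cones of size $N$ require $p\ge\log_2N$.*

*In particular, every pointed rational polyhedral cone is unimodularly isomorphic to a face of a submodular cone.*

No projection or auxiliary factor is involved here. The construction for part 2 uses a general set of saturated statements, and we do not claim that two trees achieve the logarithmic bound.

The problem of describing $\mathcal S_p$ goes back to Edmonds [Edm70] and Shapley [Sha71], and it underlies Studený's theory of imsets [Stu05]. Earlier work produces doubly exponentially many extreme rays [Ngu78, LPP25], enumerates rays for small $p$ [CC25], or describes special faces [PPP]. Universality theorems are known for traveling salesman polytopes [BS96], for three-way transportation polytopes [DO06], and for linear images of entropy cones [ULI26]. To our knowledge, none was known for the faces of $\mathcal S_p$. We deduce that every pointed rational cone is also a face of the nef cone of some $\overline M_{0,n}$ and of the closure of some entropy region.

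Our last theorem concerns the homogeneous prime ideals $I_{\mathcal T}$ of the models. It is in the spirit of Vakil's Murphy's law [Vak06].

**Theorem 1.3.** *Let $\mathfrak a\subseteq\mathbb R[t_1,\dots,t_q]$ be generated by differences of monomials. There are balanced binary CStrees $\mathcal T_1,\mathcal T_2$ on the same variables such that, after one monomial is inverted, the quotient ring of $I_{\mathcal T_1}+I_{\mathcal T_2}$ is a Laurent polynomial ring over $\mathbb R[t]/\mathfrak a$.*

Several ingredients are classical. Breaking equations into single additions is standard in universality proofs. The function used for Theorem 1.1 is modelled on adding a generic subspace to a subspace arrangement, and submodular functions are also glued along a new element in [LPP25]. The construction for Theorem 1.2(2) perturbs a uniform matroid, as in the construction of sparse paving matroids [Knu74].

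Section 2 fixes notation. Section 3 shows how to pack many statements into two balanced CStrees. Section 4 proves two combinatorial lemmas, and Section 5 proves the main theorems and their consequences.

## 2. Preliminaries

### 2.1. Notation

Let $V$ index a finite set of binary variables. We identify an outcome with the set $K\subseteq V$ of variables equal to $1$. We write $Ki$ for $K\cup\{i\}$ and $K-i$ for $K\setminus\{i\}$. The bracket $[\![\,\cdot\,]\!]$ is $1$ if its argument is true and $0$ otherwise. For $f:2^V\to\mathbb R$ and distinct $i,j\notin K$, put
$$\partial_if(K)=f(Ki)-f(K),\qquad \delta_{ij|K}f=f(Ki)+f(Kj)-f(K)-f(Kij).$$

The function $f$ is *submodular* if all $\delta_{ij|K}f\ge0$. It is *modular* if they all vanish, that is, if $f(K)=a+\sum_{i\in K}a_i$. The modular functions form a space $\mathrm{Mod}$.

We call $f$ *tight* if $f(\emptyset)=0$ and $\partial_if(V-i)=0$ for all $i$. Each class modulo $\mathrm{Mod}$ has exactly one tight member. A class is *integral* if it contains an integer-valued function, and then its tight member is integer-valued. A tight submodular function is nondecreasing, because $\partial_if(K)\ge\partial_if(V-i)=0$.

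### 2.2. Saturated statements and total positivity

For a distribution $P$, let $f=-\log P$. A model as in Theorem 1.1 has the form $\{P:f\in L\}$, where $L\supseteq\mathrm{Mod}$ is a rational subspace.

The number $\delta_{ij|K}f$ is the log odds ratio of $X_i$ and $X_j$ in the context where the remaining variables are set according to $K$. Its vanishing is an *elementary* saturated CSI statement. Every saturated CSI statement is equivalent to a set of elementary ones.

The distribution $P$ is totally positive if and only if $f$ is submodular. A face of $\mathcal S_p$ is obtained by setting some of the $\delta_{ij|K}$ to zero. Hence the faces are exactly the totally positive parts of saturated CSI models, taken modulo $\mathrm{Mod}$.

### 2.3. CStrees

Fix an order on $V$. The vertices of the event tree are the initial segments of outcomes. A *CStree* $\mathcal T$ partitions each non-leaf level into *stages*, where each stage consists of all vertices of that level that agree with some context. Its model $\mathcal M(\mathcal T)$ consists of the distributions for which the conditional law of the next variable is constant on each stage.

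Each stage has two indeterminates, which label the edges from any of its vertices $y$ to $y0$ and $y1$. The interpolating polynomial $t(y)$ is the sum, over the paths from $y$ to a leaf, of the products of the labels. The tree is *balanced* if
$$t(y0)\,t(y'1)=t(y'0)\,t(y1)\tag{2.1}$$
whenever $y$ and $y'$ share a stage. In that case $\mathcal M(\mathcal T)$ is a decomposable CSmodel.

Let $I_{\mathcal T}\subseteq\mathbb R[P_K:K\subseteq V]$ be the vanishing ideal of the cone over $\mathcal M(\mathcal T)$. For balanced $\mathcal T$, it is generated by the quadratic binomials of the saturated CSI statements of $\mathcal T$ [ADV, Theorem 1.1].

### 2.4. Rational cones

The *size* of an integer matrix with $q$ columns is $q$ plus the total number of binary digits of its nonzero entries. A *unimodular isomorphism* of cones is a linear isomorphism of their spans that matches the cones and the integral points.

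Every pointed rational cone is unimodularly isomorphic to one of the form $\{t\ge0:Mt=0\}$. To see this, assume that the cone is full-dimensional, and embed it using generators of the monoid of lattice points in the dual cone. These also generate the dual lattice.

## 3. Intersections of decomposable CSmodels

**Definition 3.1.** For $v\notin C$, the saturated statement
$$X_v\perp\!\!\!\perp X_{V\setminus Cv}\mid X_C=\mathbf x_C$$
*isolates $v$ in the context $X_C=\mathbf x_C$*. It is *compatible* with an order on $V$ if every element of $C$ precedes $v$.

The statement says that $\partial_vf(K)$ takes a single value on all $K\subseteq V-v$ that agree with the context.

**Lemma 3.2.** *An isolating statement that is compatible with an order defines the model of a balanced CStree with that order.*

*Proof.* At the level where $X_v$ is drawn, put all vertices that agree with $\mathbf x_C$ into one stage. At each later level, pair two vertices if they agree with $\mathbf x_C$ and differ only in $X_v$. Let all other stages be singletons. This is a CStree.

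Its model requires that, in the given context, $X_v$ is independent of the earlier variables and the conditional laws of the later variables do not involve $X_v$. This is equivalent to the isolating statement.

For $y$ in the first stage, the subtrees at $y0$ and $y1$ carry the same labels, so $t(y0)=t(y1)$. For a later pair $y,y'$, we have $t(y0)=t(y'0)$ and $t(y1)=t(y'1)$. In both cases (2.1) holds. ∎

**Proposition 3.3.** *Let $\Sigma_1,\Sigma_2$ be nonempty sets of isolating statements on $V$, compatible with orders $\pi_1,\pi_2$ respectively. There are balanced CStrees $\mathcal T_1,\mathcal T_2$ on a set $V\sqcup D$ such that $\mathcal M(\mathcal T_1)\cap\mathcal M(\mathcal T_2)$ consists exactly of the distributions*
$$P_V\otimes\bigotimes_{d\in D}P_d$$
*in which $P_V$ satisfies $\Sigma_1\cup\Sigma_2$.*

*Proof.* Take $D=D_1\sqcup D_2$, together with a surjection from the outcomes of $X_{D_i}$ onto $\Sigma_i$ for $i=1,2$.

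The tree $\mathcal T_1$ has the order $D_1,\pi_1,D_2$. Its stages for $D_1$ are singletons. Below each outcome of $X_{D_1}$, attach the tree of Lemma 3.2 for the corresponding statement, with fresh labels. Each variable in $D_2$ has a single stage.

This is a CStree. On each level belonging to $D_2$, all interpolating polynomials agree, so (2.1) holds there. These levels multiply all earlier interpolating polynomials by one common factor, so (2.1) also holds for the earlier stages. Define $\mathcal T_2$ symmetrically.

In the intersection, each variable in $D$ is independent of all the others taken together. So the conditional law of $X_V$ given any outcome of $X_{D_i}$ is $P_V$, which must therefore satisfy every statement in $\Sigma_i$. Conversely, every distribution of the displayed form lies in both models. ∎

**Example 3.4.** The statements $X_3\perp\!\!\!\perp X_2\mid X_1=0$ and $X_3\perp\!\!\!\perp X_1\mid X_2=0$ are compatible with the order $123$. The statement $X_1\perp\!\!\!\perp X_2\mid X_3=0$ is compatible with $321$. Together they say that $f\equiv-\theta x_1x_2x_3$ modulo $\mathrm{Mod}$. The totally positive part is the ray $\theta\ge0$.

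**Remark 3.5.** Theorem 1.1 fails with a single tree. Give $P_K$ the weight $|K\setminus[k]|$. The saturated CSI binomials are homogeneous for this nonnegative grading. So for balanced $\mathcal T$, the weight-zero part of $I_{\mathcal T}$ is generated by quadrics. This part is the ideal of the conditional model on $[k]$. However, the ideal of the binary no-three-way-interaction model is generated by a quartic.

## 4. Combinatorial encodings

Given unknowns $z_0,\dots,z_n,w$, a *literal* is one of the expressions $z_a$ or $w-z_a$.

**Lemma 4.1.** *Let $M$ have $q$ columns and size $N$. There is a system of $O(N)$ equations*
$$\ell_1+\ell_2+\ell_3=w\tag{4.1}$$
*in $O(N)$ unknowns $z_0,\dots,z_n,w$, where the $\ell_i$ are literals, with the following properties.*

1. *Every solution has $z_0=0$.*
2. *The map $(z,w)\mapsto t=(z_1,\dots,z_q)$ is a bijection from the solutions onto $\ker M$. Its inverse is given by integer linear forms.*
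3. *If a solution has $t\ge0$, then $0\le z_a\le w$ for all $a$.*

*Proof.* Write each nonzero row of $Mt=0$ as an equality of two forms with nonnegative coefficients. Start with $z_0=0$ and $z_i=t_i$ for $1\le i\le q$. Compute both sides of every row by doubling and adding. Each step defines a new unknown $z_c=z_a+z_b$ from earlier ones, and there are $O(N)$ steps. Each row then reads $z_a+z_0=z_c$ for suitable $a,c$.

Next add up all unknowns obtained so far, one at a time. Call the total $z_n$, and require $w=z_n$. Properties 1–3 now hold.

It remains to put the equations in the form (4.1). The equation $z_a+z_b=z_c$ is equivalent to $z_a+z_b+(w-z_c)=w$. The case $a=b=c=0$ expresses $z_0=0$. Finally, $w=z_n$ becomes $z_n+z_0+z_0=w$. ∎

The *Johnson graph* has the $s$-subsets of a set as its vertices. The distance between $X$ and $X'$ is $|X\setminus X'|$, and two sets are *adjacent* if their distance is $1$.

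**Lemma 4.2.** *Let $H$ be a simple graph with $n\ge4$ nodes and maximum degree at most $3$, and prescribe a parity for each edge. There is an integer $m$ with $12\le m\le\log_2n+O(\log\log n)$ such that the following holds with $s=\lfloor m/2\rfloor$.*

*In the Johnson graph of $s$-subsets of $[m]\cup\{*\}$, we can choose a vertex $\varphi(u)$ for each node $u$, and an induced path from $\varphi(u)$ to $\varphi(u')$ with length of the prescribed parity for each edge $uu'$, so that:*

1. *the vertices $\varphi(u)$ have pairwise distance at least $4$;*
2. *the path of an edge contains $\varphi(u)$ only if $u$ is an end of that edge;*
3. *the paths of two edges with no common node have distance at least $2$.*

*Proof.* Choose the $\varphi(u)$ independently and uniformly among the $s$-subsets of $[m]$. For each edge, use independent randomness to choose a uniformly random shortest path between the images of its ends.

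Call nodes and edges *objects*. The image of an object has at most $m$ vertices, and its law is invariant under permutations of $[m]$. It therefore contains a given vertex with probability at most $m/\binom ms$. A ball of radius $3$ has at most $m^6$ vertices. Two objects with no common node have independent images. Hence the bad event that these images come within distance $3$ has probability at most $m^8/\binom ms$.

A bad event involves at most four nodes. Each node lies in at most four objects, and there are at most $3n$ objects. So each bad event is mutually independent of all but at most $48n$ others.

The Lovász local lemma [EL75] says that all bad events can be avoided if four times the product of these two bounds is at most $1$. This condition reads $192\,n\,m^8\le\binom ms$. Since $\binom ms\ge2^m/(m+1)$, it holds for some $m$ in the stated range.

It remains to correct parities. Let $X_0,\dots,X_d$ be one of the chosen paths, so $d\ge4$, and let $x$ be the element inserted at its first step. If $d$ has the wrong parity, put $X_i'=(X_i-x)\cup\{*\}$ for $i\ge1$ and use the path
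$$X_0,X_1',\dots,X_d',X_d.$$
Deleting either end leaves a shortest path, and the two ends are not adjacent. So this path is induced, and it has length $d+1$. Each of its vertices is within distance $1$ of the old path. Properties 1–3 follow. ∎

## 5. Universality of context-specific models

### 5.1. Log-linear models

*Proof of Theorem 1.1.* Let $L$ be the subspace defining $\mathcal M$, and let $L_0$ be the space of its tight members. Use the coordinates $t_A=h(A)$ for $\emptyset\ne A\subseteq[k]$ to write $L_0=\ker M$, and apply Lemma 4.1. We write $z_A$ for the unknown that equals $t_A$.

**The variables.** Let $E$ be the set of pairs $(\ell,i)$, where $\ell$ is a literal and $i\in\{1,2,3\}$. Put $B=[k]\sqcup E$. Let $U$ index the following nonempty subsets $B_u\subseteq B$:

- (a) $\{(z_a,i),(w-z_a,j)\}$, for all $a,i,j$;
- (b) $\{(\ell_1,1),(\ell_2,2),(\ell_3,3)\}$, for each equation (4.1);
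- (c) $A\cup\{(w-z_A,1)\}$, for $\emptyset\ne A\subseteq[k]$;
- (d) the singleton $B_{u_*}=\{e_*\}$, where $e_*=(w-z_0,1)$.

Every element of $B$ lies in some $B_u$. Put $W=B\sqcup U$ and $V=W\sqcup\{c\}$. Set $B_b=\{b\}$ for $b\in B$, and $B_K=\bigcup_{v\in K}B_v$ for $K\subseteq W$.

Let $h$ be any function on $2^{[k]}$ with $h(\emptyset)=0$, and let $\zeta\in\mathbb R^E$. Define $g$ on $2^B$ by
$$g(K)=h(K\cap[k])+\sum_{e\in K\cap E}\zeta_e.\tag{5.1}$$
For $w\in\mathbb R$, consider the conditions
$$g(B_u)=w\quad\text{for all }u\in U.\tag{5.2}$$

The sets (a) say that, for some $z$, each $\zeta_{(\ell,i)}$ is the value of $\ell$ at $(z,w)$. The sets (b) say that $(z,w)$ solves (4.1). The sets (c) say that $h(A)=z_A$. The condition for (d) then holds because $z_0=0$. Thus (5.2) is solvable if and only if $h\in L_0$. In that case $\zeta$ and $w$ are unique, and they are integer linear forms in $h$.

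For $h\in L_0$, define $F_h$ on $2^V$ by setting, for $K\subseteq W$,
$$F_h(K)=g(B_K),\qquad F_h(Kc)=w[\![K\neq\emptyset]\!]+\sum_{v\in K}\big(g(B_v)-w\big).\tag{5.3}$$
This function depends linearly on $h$, and its restriction to $2^{[k]}$ is $h$.

**The statements.** Let $\pi_1$ list first $B$, then $U$, then $c$. Let $\pi_2$ list first $c$, then $U$ beginning with $u_*$, then $B$ ending with $e_*$. Consider the following isolating statements.

| | isolated variable | context | range |
|---|---|---|---|
| (S1) | $u$ | $X_{B_u}=\mathbf 1$ | $u\in U$ |
| (S2) | $c$ | $X_{W-v}=\mathbf 0$ | $v\in W$ |
| (S3) | $b$ | $X_c=0,\ X_u=1$ | $u\in U,\ b\in B_u$ |
| (S4) | $e$ | $X_c=0,\ X_U=\mathbf 0$ | $e\in E$ |
| (S5) | $v$ | $X_c=1,\ X_{v'}=1$ | $v',v\in W$, with $v'$ before $v$ in $\pi_2$ |

The statements (S1) and (S2) are compatible with $\pi_1$, and (S3)–(S5) are compatible with $\pi_2$. Let $L'$ be the space of functions that satisfy all of them. We claim that
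$$L'=\mathrm{Mod}\oplus\{F_h:h\in L_0\}.\tag{5.4}$$

In the five contexts, the difference of $F_h$ in the isolated variable equals $0$, $0$, $0$, $\zeta_e$ and $g(B_v)-w$, respectively. For (S1) this uses (5.2) when $X_c=1$. Hence $F_h\in L'$. The sum in (5.4) is direct, because if $F_h$ is modular then $h$ is modular and tight, and so is zero.

Now let $G\in L'$. After subtracting a modular function, we may assume that
$$G(\emptyset)=G(\{c\})=0,\qquad \partial_vG(W-v)=0\quad(v\in W).$$
The outcome $W-v$ agrees with every context in (S1) or (S3) that isolates $v$. So the constant differences in (S1) and (S3) are all zero.

Let $K\subseteq W$. By (S3), adding the elements of $B_K$ to $K$ does not change $G$. By (S1), removing the elements of $K\cap U$ afterwards does not change it either. Therefore $G(K)=g(B_K)$, where $g$ is the restriction of $G$ to $2^B$. By (S4), this $g$ has the form (5.1) for some $h$ and $\zeta$.

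Next, for $v\in W$ and $K\subseteq W$, put
$$a_v=\partial_vG(V-v),\qquad G'(K)=G(Kc)-\sum_{v\in K}a_v.$$
By (S1), we have $a_u=0$ for all $u\in U$, and $\partial_{u_*}G'(K)=0$ whenever $e_*\in K$. By (S5), we have $\partial_vG'(K)=0$ whenever $K$ contains an element that precedes $v$ in $\pi_2$. In this order $e_*$ is the last element of $W$ and $u_*$ is the first. So every nonempty $K$ satisfies
$$G'(K)=G'(K\cup\{e_*\})=G'(K\cup\{e_*,u_*\})=G'(\{u_*\}).$$
Call this common value $w$.

By (S2), $G(\{v,c\})=G(\{v\})$, which means that $a_v=g(B_v)-w$. Since $a_u=0$ for $u\in U$, the conditions (5.2) hold. Hence $h\in L_0$ and $G=F_h$. This proves (5.4).

**Total positivity.** If $F_h$ is submodular, then so is its restriction $h$.

Conversely, let $h\in L_0$ be submodular. Since $h$ is tight, it is nondecreasing and nonnegative. By Lemma 4.1, all literals then take values in $[0,w]$. So $g$ is nondecreasing and submodular, and $g(B_v)\le w$ for all $v\in W$.

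We have $B_{K\cup K'}=B_K\cup B_{K'}$ and $B_{K\cap K'}\subseteq B_K\cap B_{K'}$. Hence $K\mapsto g(B_K)$ is nondecreasing and submodular. The function $K\mapsto F_h(Kc)$ is submodular because $w\ge0$. Finally, $\delta_{cv|\emptyset}F_h=0$, and for $K\ne\emptyset$ we have
$$\delta_{cv|K}F_h=\big(g(B_{Kv})-g(B_K)\big)+\big(w-g(B_v)\big)\ge0.$$
Thus $F_h$ is submodular.

**Conclusion.** Apply Proposition 3.3 to (S1)–(S5), and extend $F_h$ so that it ignores the new variables. Then $P\in\mathcal M(\mathcal T_1)\cap\mathcal M(\mathcal T_2)$ if and only if $-\log P=F_h+\mu$ with $h\in L_0$ and $\mu$ modular.

Conditioning on the context restricts this function to $2^{[k]}$, up to a constant. The conditional distribution thus corresponds bijectively to $h$ together with the coefficients of $\mu$ on $[k]$. Once $h$ is fixed, the ratios $P(\mathbf e_v)/P(\mathbf 0)$ for $v>k$ correspond bijectively to the coefficients of $\mu$ outside $[k]$. Normalization fixes the constant term of $\mu$. ∎

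### 5.2. Faces of the submodular cone

*Proof of Theorem 1.2(1).* Let $M$ have $q$ columns, and put $k=2q$. For $t\in\ker M$, define the tight function
$$h_t(K)=\sum_{i=1}^qt_i\,[\![K\cap\{i,q+i\}\ne\emptyset]\!].$$
We have $\delta_{i,q+i|K}h_t=t_i$, and all other second differences vanish.

Apply the preceding construction to $L_0=\{h_t:t\in\ker M\}$. By (5.4), the map $t\mapsto F_{h_t}$ is an isomorphism $\ker M\to L'/\mathrm{Mod}$. The function $F_{h_t}$ is submodular exactly when $t\ge0$. It is integer-valued if $t$ is integral, and the $t_i$ occur among its second differences. So the isomorphism is unimodular. ∎

*Proof of Theorem 1.2(2).* The orthant $\mathbb R_{\ge0}^N$ has size $N$, and $\dim\mathcal S_p\le2^p$. This gives the lower bound. For the upper bound, we start from the system of Lemma 4.1.

**The graph.** Let $H$ have a *sum node* for each equation (4.1). For each unknown $z_a$, let it have a path of *copy nodes*, one for each occurrence of $z_a$ in a literal of the system. Join each copy node to the sum node of its occurrence. Then $H$ has $O(N)$ nodes and maximum degree at most $3$. Colour its edges greedily with $1,\dots,5$, so that edges at a common node have different colours.

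Apply Lemma 4.2, with parities to be specified below. Put
$$D=\{d_0,\dots,d_5\},\qquad V=[m]\sqcup\{*\}\sqcup D\sqcup\{b_1,\dots,b_5\},\qquad r=s+5.$$
Thus $p=|V|=m+12$ satisfies the required bound.

The *node set* of $u$ is $T_u=\varphi(u)\cup D$, which has size $r+1$. Put $W_j=(D\setminus\{d_0,d_j\})\cup\{b_j\}$. An edge $uu'$ with colour $j$ and path $X_0,\dots,X_l$ gives a *chain*
$$T_u-d_j,\quad X_0\cup W_j,\quad\dots,\quad X_l\cup W_j,\quad T_{u'}-d_j$$
of $r$-sets in which consecutive members are adjacent. We call its inner members *wire sets*. A set is *marked* if it is a node set, an $r$-subset of a node set, or a wire set.

We record how the marked $r$-sets meet.

- Two $r$-subsets of different node sets are distinct and nonadjacent, by Lemma 4.2(1).
- Wire sets of different edges are distinct and nonadjacent. For different colours this holds because $|W_j\setminus W_{j'}|=2$. For equal colours it follows from Lemma 4.2(3).
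- Wire sets of one edge are adjacent only if they are consecutive, because the path is induced.
- A wire set $X\cup W_j$ lies in no node set, since it contains $b_j$. If it is adjacent to an $r$-set $S\subset T_u$, then all its other elements lie in $S$. This forces $X=\varphi(u)$ and $S\in\{T_u-d_j,\,T_u-d_0\}$. By Lemma 4.2(2), $u$ is then an end of the edge.

**The function.** We assign a literal $y(K)$ to each marked set, and put $y=0$ on all other sets.

- At a copy node of $z_a$, the node set and all its $r$-subsets receive $z_a$.
- Let $u$ be a sum node whose literals $\ell_1,\ell_2,\ell_3$ belong to edges of colours $j_1,j_2,j_3$. The two *special* sets $T_u-d_{j_1}$ and $T_u-d_{j_2}$ receive $w-\ell_1$ and $w-\ell_2$. The set $T_u$ and all its other $r$-subsets receive $\ell_3$.
- The two ends of each chain now carry literals in the same unknown $z_a$. Along the chain, let $y$ alternate between $z_a$ and $w-z_a$. We prescribe the parity of the path so that this agrees with both ends.

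For a solution $(z,w)$ of (4.1), define
$$F(K)=w\min(|K|,r)-y(K).$$
Then
$$\delta_{ij|K}F=w[\![\,|K|=r-1]\!]+y(K)+y(Kij)-y(Ki)-y(Kj).\tag{5.5}$$

**Total positivity.** We show that each value (5.5) is $0$, $w$ or a literal. Note first that for an $r$-set $S\subset T_u$, the difference $y(S)-y(T_u)$ is $0$ if $S$ is not special. If $S$ is special, it is $\ell_2$ or $\ell_1$ by (4.1).

- If $|K|\notin\{r-1,r\}$, the value is $y(K)$, $y(Kij)$ or $0$.
- If $|K|=r$, at most one of $Ki,Kj$ is a node set. The value is $y(K)$, or $y(K)-y(T_u)$ with $K\subset T_u$.
- Suppose that $|K|=r-1$ and $Kij$ is a node set. If $Ki$ and $Kj$ are both special, the value is $\ell_1+\ell_2+\ell_3-w=0$. Otherwise one of them cancels $y(Kij)$, and a literal remains.
- Suppose that $|K|=r-1$ and $Kij$ is not a node set. The value is $w-y(Ki)-y(Kj)$. If at most one of $Ki,Kj$ is marked, this is $w$ or a literal. If they are consecutive in a chain, it is $0$. The only remaining case is that they are $T_u-d_0$ and the wire set at the end $u$ of an edge, say of colour $j'$. The value is then $y(T_u-d_{j'})-y(T_u)$.

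By Lemma 4.1(3), $F$ is submodular when $t\ge0$. Conversely, $\delta_{ij|T_u}F=z_a$ for any copy node $u$ of $z_a$. So submodularity forces $t\ge0$. This identity also shows that $t\mapsto F$ is injective modulo $\mathrm{Mod}$, and that the class of $F$ is integral only if $t$ is. If $t$ is integral, then $F$ is integer-valued.

**There are no other solutions.** Let $\Sigma$ be the set of elementary statements that hold for all these functions $F$, and let $G$ satisfy $\Sigma$. It remains to show that $G$ is one of them modulo $\mathrm{Mod}$.

By (5.5), $\delta_{ij|K}G=0$ whenever $|K|\ne r-1$ and none of $K,Ki,Kj,Kij$ is marked. All subsets of an unmarked set of size at most $r$ are unmarked. By upward induction, $G$ agrees with a modular function $\mu$ on the unmarked sets of size at most $r$. Likewise, all supersets of an unmarked set of size at least $r$ are unmarked. By downward induction, $G$ agrees with a modular function $\nu$ on the unmarked sets of size at least $r$.

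Thus $\mu-\nu$ vanishes on the unmarked $r$-sets. Given distinct $i,j\in V$, choose an $(r-1)$-set $K\subseteq[m]\setminus\{i,j\}$, which is possible because $m\ge12$. Every marked set has at least four elements in $D$, so $Ki$ and $Kj$ are unmarked. Hence all linear coefficients of $\mu-\nu$ equal one number $w$, and $(\mu-\nu)(K)=w(|K|-r)$ for all $K$.

After subtracting the modular function $\mu(K)-w|K|$, we obtain
$$G(K)=w\min(|K|,r)-\tilde y(K),$$
where $\tilde y$ is supported on the marked sets. In particular, (5.5) holds for $G$ and $\tilde y$. The following three kinds of statements belong to $\Sigma$.

1. If $K$ is a non-special $r$-subset of $T_u=Ki$ and $j\notin T_u$, then $\delta_{ij|K}=0$. This gives $\tilde y(K)=\tilde y(T_u)$.
2. If $Ki,Kj$ are consecutive in a chain, then $\delta_{ij|K}=0$. This gives $\tilde y(Ki)+\tilde y(Kj)=w$.
3. If $Ki,Kj$ are the special sets of a sum node, then $\delta_{ij|K}=0$.

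Define $z_a=\tilde y(T_u)$ for one copy node $u$ of that unknown. By the first two kinds, $\tilde y$ is the assignment $y$ evaluated at $(z,w)$. The third kind then gives the equations (4.1). Hence $G=F$, and the face defined by $\Sigma$ is unimodularly isomorphic to $C$. ∎

### 5.3. Ideals

*Proof of Theorem 1.3.* Compute the monomials in the generators of $\mathfrak a$ by single multiplications, starting from $z_0=1$ and $z_i=t_i$. Then homogenize with $z_0$. This gives an ideal $\mathfrak q\subseteq\mathbb R[z]$, generated by binomials $z_az_b-z_cz_0$, such that
$$(\mathbb R[z]/\mathfrak q)[z_0^{-1}]\cong(\mathbb R[t]/\mathfrak a)[z_0^{\pm1}].$$

We may add unknowns $z_c$ with the relation $z_0z_0-z_cz_0$, and we may repeat generators. So we can assume that the unknowns are indexed by all outcomes $\alpha$ of a block $\mathbf A$ of binary variables. Likewise, the generators are indexed by all outcomes $\gamma$ of a block $\mathbf G$. Write generator $\gamma$ as
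$$z_{\lambda(\gamma,0,0)}z_{\lambda(\gamma,1,1)}-z_{\lambda(\gamma,0,1)}z_{\lambda(\gamma,1,0)}.$$
Add five binary variables $Y,D,S,I,J$. Write $\xi=(d,s,\alpha,\gamma,i,j)$ for an outcome of all variables other than $Y$.

In $\mathcal T_1$, the variable $Y$ comes last. All stages are singletons, except those for $Y$ with the following contexts:

- $d=0$, $s=0$ and a fixed $\alpha$;
- $d=0$, $s=1$ and a fixed $(\gamma,i,j)$;
- $d=1$ and a fixed $(\alpha,\gamma,i,j)$ with $\alpha=\lambda(\gamma,i,j)$.

These stages are disjoint, and their children are leaves. So $\mathcal T_1$ is a balanced CStree.

The tree $\mathcal T_2$ has the order $D,Y,S,\mathbf A,\mathbf G,I,J$. Two vertices of one level share a stage if any of the following holds:

- they agree apart from $D$;
- both have $Y=0$;
- they are at the level where $J$ is drawn, and they agree apart from $D$ and $I$.

This is a CStree. Within each stage, corresponding children carry identically labelled subtrees, so it is balanced.

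Invert all coordinates $P_{0,\xi}$ with $Y=0$, and replace $P_{1,\xi}$ by $\rho_\xi=P_{1,\xi}/P_{0,\xi}$. On the cone over $\mathcal M(\mathcal T_1)$, the only conditions besides positivity are that $\rho$ is constant on stages. So the localized ideal $I_{\mathcal T_1}$ is generated by the corresponding differences $\rho_\xi-\rho_{\xi'}$.

On the cone over $\mathcal M(\mathcal T_2)$, the conditions are that the tensor $(P_{0,\xi})$ has rank one, that $\rho$ does not depend on $d$, and that each $2\times2$ determinant of $\rho$ in the indices $i,j$ vanishes. This cone is the product of the positive parts of a torus and of quadric cones in disjoint sets of variables. Each positive part is Zariski dense. So the localized ideal $I_{\mathcal T_2}$ is generated by the ideal of the torus together with these differences and determinants.

In the sum of the two ideals, the differences leave one variable $z_\alpha$ for each $\alpha$. Indeed, $\rho_\xi=z_\alpha$ if $s=0$, and $\rho_\xi=z_{\lambda(\gamma,i,j)}$ if $s=1$. The determinants with $s=0$ become zero, and those with $s=1$ become the generators of $\mathfrak q$. The quotient is therefore a Laurent polynomial ring over $\mathbb R[z]/\mathfrak q$. Inverting one further coordinate $P_{1,\xi}$ with $\rho_\xi=z_0$ completes the proof. ∎

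### 5.4. Consequences

Let $R(p)$ be the largest ratio of two nonzero log odds ratios $\delta_{ij|K}f$, where $f$ ranges over the generators of extreme rays of $\mathcal S_p$.

**Corollary 5.1.** *There is a constant $\kappa$ such that, for all large $p$,*
$$2^{\lfloor2^p/p^{\kappa}\rfloor}\le R(p)\le2^{2^p+1}.$$

*Proof.* Apply Theorem 1.2(2) to the ray $t_1=2^bt_2$, which has size $b+4$. Both coordinates occur as log odds ratios. For $b=\lfloor2^p/p^\kappa\rfloor$ and suitable $\kappa$, the construction uses at most $p$ variables. Adding independent variables keeps the ray extreme.

For the upper bound, the tight representative of an extreme ray spans the kernel of an integer matrix with $2^p$ columns and rows of Euclidean norm at most $2$. By Cramer's rule and Hadamard's inequality, this kernel has an integer generator with entries at most $2^{2^p-1}$ in absolute value. Its second differences are integers of absolute value at most $2^{2^p+1}$. ∎

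**Corollary 5.2.** *Every pointed rational polyhedral cone is linearly isomorphic to each of the following:*

1. *the deformation cone, modulo translations, of a generalized permutohedron;*
2. *a face of the nef cone of $\overline M_{0,n}$, for some $n$;*
3. *a face of the closure of the set of entropy functions of $p$ discrete random variables, for some $p$.*

*Proof.* The cone $\mathcal S_p$ is the nef cone of the permutohedral toric variety $Z$, and its faces are the deformation cones of generalized permutohedra [ACEP20]. This gives part 1.

The variety $Z$ is smooth, and there is a birational morphism $\pi:\overline M_{0,p+2}\to Z$ [LM00]. The nef classes that vanish on all curves contracted by $\pi$ form a face. If $\Delta$ represents such a class, then $\Delta-\pi^*\pi_*\Delta$ is exceptional and numerically trivial over $Z$. It is therefore zero by the negativity lemma [KM98, Lemma 3.39]. So this face is $\pi^*\mathrm{Nef}(Z)\cong\mathcal S_p$, and part 2 follows.

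For part 3, identify $\mathcal S_p$ with the face of tight functions in the cone of polymatroids. The closure of the entropy region is a convex subcone of the polymatroid cone [ZY97]. It contains the rank function of every subspace arrangement over a finite field. So it suffices to show that the integral points of the face in Theorem 1.2(1) are such rank functions.

For integral $t\ge0$, the function $K\mapsto g(B_K)$ in (5.3) is the rank function of an arrangement of coordinate subspaces. Give each $v\in W$ a further $w-g(B_v)$ private coordinates, so that every subspace has dimension $w$. Over a large finite field, these subspaces have a common complement in their total span. Assign this complement to $c$, and assign the zero subspace to the variables added in Proposition 3.3. The resulting rank function is tight and agrees with (5.3) modulo $\mathrm{Mod}$. ∎
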